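# Covariate-adjusted Fisher randomization tests at exponentially small significance levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Ding (2021) showed that Fisher's randomization test (FRT) with Lin's robust $t$-statistic is exact under the strong null hypothesis and, at each fixed level $\alpha$, asymptotically valid under the weak null hypothesis of zero average effect. Multiple testing needs more: the *ratio* of the type one error rate to $\alpha$ must be controlled when $\alpha$ is very small. We study this ratio under complete randomization of $N$ units, with a fixed number of covariates, arm proportions bounded away from zero, and nondegenerate variances. We replace the $t$-statistic by a covariate-calibrated empirical likelihood ratio. The resulting FRT remains exact under the strong null hypothesis and has the same local power at fixed levels. If outcomes and covariates have $k>2$ bounded moments, its type one error rate under the weak null hypothesis is at most $\{1+o(1)\}\alpha$ whenever $\log(1/\alpha)=o(N^{1-2/k})$, however heterogeneous the effects. For bounded data the range is $o(N)$. The robust $t$-statistic lacks this property: for a bounded population with unequal arms, its error ratio diverges when $N^{1/3}\ll\log(1/\alpha)\ll N$. Our range is the largest possible for any test that keeps the Gaussian power against small constant effects. The validity result extends to rerandomization with a fixed Mahalanobis threshold. All results are design-based.

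## 1. Fisher's randomization test at small significance levels

The randomization test of Fisher (1935) is exact at every level if the treatment affects no unit. If only the average effect is zero, its validity depends on the test statistic, and studentization restores validity in large samples (Janssen, 1997; Chung and Romano, 2013; Wu and Ding, 2021). Zhao and Ding (2021) brought covariates into this theory. Under fourth-moment conditions, they proved that the FRT with the robust $t$-statistic of Lin (2013) is asymptotically valid for the weak null hypothesis, and they recommended it over eleven competitors.

That guarantee bounds the type one error rate by $\alpha+o(1)$ for fixed $\alpha$. An experiment with $M$ outcomes, however, is often analyzed by comparing each $p$-value with $\alpha/M$, and an additive $o(1)$ error is uninformative at such levels. Under the strong null hypothesis, exactness takes care of the problem. We ask how small an FRT $p$-value can be and still be trusted under the weak null hypothesis.

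Later work does not settle this question.

- The weak-null guarantees for Gaussian prepivoting (Cohen and Fogarty, 2022) and for FRTs with general prediction models (Wang and Chan, 2026) also concern fixed levels.
- Sudijono, Dobriban and Tchetgen Tchetgen (2026) proved weak-null validity of FRTs in finite samples. Their results are for binary outcomes without covariate adjustment, and require doubling the one-sided $p$-value when the arms are unequal.
- Concentration inequalities give finite-sample tests (Freidling, 2026), but these need known outcome bounds and are conservative.

Relative errors have been studied in other settings. The normal approximation to a $t$-statistic is relatively accurate for $\log(1/\alpha)=o(N^{1/3})$ under independent sampling (Shao, 1999) and simple random sampling (Hu, Robinson and Wang, 2007). For independent samples, bootstrap calibration extends the range to $o(N^{1/2})$ (Liu and Shao, 2014; Chang, Shao and Zhou, 2016). Kolassa and Robinson (2011) obtained relative-error approximations to the permutation distributions of likelihood-ratio-like statistics. The weak null hypothesis adds two difficulties. The sampling variance is not identified, and the FRT draws its reference distribution from a population other than the true one.

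We prove three main results, all for a fixed number of covariates and arm proportions bounded away from zero.

1. The FRT with a covariate-calibrated empirical likelihood ratio has weak-null error rate at most $\{1+o(1)\}\alpha$ whenever $\kappa^2\log(1/\alpha)\to0$. Here $\kappa$ measures the largest standardized residual or leverage. The range is $\log(1/\alpha)=o(N^{1/2})$ under the conditions of Zhao and Ding (2021), and $o(N)$ for bounded nondegenerate data.
2. The FRT with the robust $t$-statistic has this property for bounded nondegenerate data when $\log(1/\alpha)=o(N^{1/3})$. With unequal arms, it can fail as soon as $\log(1/\alpha)$ is of order $N^{1/3}$.
3. Under $k$ bounded moments, no test can be valid beyond our range and retain the power that our test has against small constant effects.

The statistic itself is not new. It is the empirical likelihood ratio of Owen (1988), with each arm calibrated to the pooled covariate mean; see Wu and Yan (2012), Chan, Yam and Zhang (2016) and Lou et al. (2026) for such weighting under super-population sampling. Kitamura (2001) established large-deviation optimality of empirical likelihood on the logarithmic scale. Our proofs use Cramér's change of measure, the conditioning representation of Erdős and Rényi (1959), and products of the kind used in testing by betting (Waudby-Smith and Ramdas, 2024). Our contribution is the design-based theory under the weak null hypothesis.

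We write $\phi$ and $\Phi$ for the standard normal density and distribution function, $\bar\Phi=1-\Phi$, and $\lambda_\alpha=\Phi^{-1}(1-\alpha/2)$. Then $\lambda_\alpha^2\le2\log(1/\alpha)$, and the two sides are asymptotically equivalent as $\alpha\to0$. Norms are Euclidean or spectral. All proofs are in the supplementary material.

## 2. Setup under complete randomization

### 2.1. Potential outcomes and properness at small levels

Unit $i=1,\dots,N$ has fixed potential outcomes $Y_i(1),Y_i(0)$ and covariates $x_i\in\mathbb R^J$, centered so that $\sum_i x_i=0$. Let $u_i=(1,x_i^\top)^\top$, with average $u_*=(1,0,\dots,0)^\top$. Let $\tau_i=Y_i(1)-Y_i(0)$ and $\tau=N^{-1}\sum_i\tau_i$. The strong and weak null hypotheses are
$$H_{0\mathrm F}:\ \tau_i=0\text{ for all }i,\qquad H_{0\mathrm N}:\ \tau=0 .$$

The assignment $Z$ is uniform over the binary vectors with $N_1$ ones and $N_0=N-N_1$ zeros, and $p_z=N_z/N$. We observe $Y_i=Y_i(Z_i)$. For a statistic $Q=Q(Z,Y,X)$, let $Q^\pi=Q(Z_\pi,Y,X)$, where $Z_\pi$ is a uniformly random permutation of $Z$. The FRT $p$-value is $P(Q^\pi\ge Q\mid Z)$.

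Limits are taken along a sequence of finite populations with $N\to\infty$, and we usually suppress the index $N$. Zhao and Ding (2021) call a test proper if it is asymptotically valid at each fixed level. We strengthen this notion.

**Definition 1.** For a sequence of populations satisfying $H_{0\mathrm N}$, a $p$-value $p$ is *proper down to level* $\alpha_N$ if
$$\limsup_{N\to\infty}\ \sup_{\alpha_N\le\alpha\le1}\frac{P(p\le\alpha)}{\alpha}\le1 .$$

### 2.2. Two covariate-adjusted test statistics

Let $\hat\tau_{\mathrm L}$ be the coefficient of $Z_i$ in the ordinary least squares (OLS) fit of $Y_i$ on $(1,Z_i,x_i,Z_ix_i)$. Let $\tilde{\mathrm{se}}_{\mathrm L}$ be its Eicker–Huber–White standard error. The robust $t$-statistic is $T=\hat\tau_{\mathrm L}/\tilde{\mathrm{se}}_{\mathrm L}$, set to zero when undefined. Write $p_T$ for the FRT $p$-value based on $|T|$.

For the second statistic, define the concave function
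$$
\begin{aligned}
\mathcal L(t,\beta_1,\beta_0)={}&\sum_{i:Z_i=1}\log\Big(1+\frac{\beta_1^\top u_i+tY_i}{p_1}\Big)+\sum_{i:Z_i=0}\log\Big(1+\frac{\beta_0^\top u_i-tY_i}{p_0}\Big)\\
&-N(\beta_1+\beta_0)^\top u_* ,
\end{aligned}
$$
where the logarithm of a nonpositive number is $-\infty$. Put
$$R=2\Big\{\sup_{t,\beta_1,\beta_0}\mathcal L(t,\beta_1,\beta_0)-\sup_{\beta_1,\beta_0}\mathcal L(0,\beta_1,\beta_0)\Big\},$$
with $R=0$ if the second supremum is infinite. Write $p_R$ for the FRT $p$-value based on $R$.

The statistic $R$ is the dual form of an empirical likelihood ratio. One maximizes $\sum_i\log w_i$ subject to $N_z^{-1}\sum_{i:Z_i=z}w_iu_i=u_*$ for $z=0,1$. Then $R$ is twice the decrease in this maximum when the two weighted outcome means are also required to agree. It has no tuning parameter and uses no bound on the outcomes.

## 3. Asymptotic theory at vanishing levels

### 3.1. Tails of the sampling and randomization distributions

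Let $b_i(z)=Y_i(z)-\gamma_z^\top u_i$ be the residuals from the OLS fit of $Y_i(z)$ on $u_i$ over all $N$ units. Define
$$\sigma^2=\frac1N\sum_i\Big\{\frac{b_i(1)^2}{p_1}+\frac{b_i(0)^2}{p_0}\Big\},\qquad s^2=\frac1{N\sigma^2}\sum_i\{b_i(1)-b_i(0)\}^2,\qquad h=\frac{\sqrt N\,\tau}{\sigma}.$$
The number $s\in[0,1]$ measures the effect heterogeneity that the covariates leave unexplained. It is zero exactly when $\tau_i$ is an affine function of $x_i$. Finally, let
$$\kappa^2=\max\Big\{\max_{i,z}\frac{b_i(z)^2}{N\sigma^2},\ \max_i u_i^\top\Big(\sum_ju_ju_j^\top\Big)^{-1}u_i\Big\}.$$

**Condition 1.** (i) $J\ge0$ is fixed and $\sum_iu_iu_i^\top$ is nonsingular; (ii) $p_1$ and $p_0$ are bounded away from zero; (iii) $\sigma>0$ and $\kappa\to0$.

Part (iii) says that no unit dominates. Chen, Kiesel and Woody (2026) describe how studentized inference can fail without such a condition. To turn requirements on $\kappa$ into explicit ranges, we use a moment condition of order $k\in(2,\infty]$.

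**Condition 2.** Parts (i) and (ii) of Condition 1 hold. The averages $N^{-1}\sum_i|Y_i(z)|^k$ and $N^{-1}\sum_i\|x_i\|^k$ are bounded; for $k=\infty$, the outcomes and covariates are uniformly bounded. Both $\sigma$ and the smallest eigenvalue of $N^{-1}\sum_iu_iu_i^\top$ are bounded away from zero.

Under Condition 2, the $\gamma_z$ are bounded, and all outcomes and covariates are $O(N^{1/k})$. Hence $\kappa=O(N^{1/k-1/2})$. The regularity condition of Zhao and Ding (2021) implies Condition 2 with $k=4$.

**Theorem 1.** Assume Condition 1 and complete randomization. Let $\lambda=\lambda_N$ satisfy $\liminf\lambda>0$ and $\kappa\lambda\to0$.

(a) Under $H_{0\mathrm N}$, $P(R\ge\lambda^2)\le\{1+o(1)\}\,2\bar\Phi(\lambda)$, with equality if $s=0$.

(b) For any $\tau$, $P(R^\pi\ge\lambda^2\mid Z)=\{1+o(1)\}\,2\bar\Phi(\lambda)$, uniformly over a set of assignments of probability $1-o(e^{-\lambda^2})$.

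Neither tail needs a skewness correction. To see why heterogeneity does no harm, suppose for a moment that the $Z_i$ are independent Bernoulli$(p_1)$ variables. If all arguments of the logarithms are positive, then
$$E\,e^{\mathcal L(t,\beta_1,\beta_0)}=\prod_i\{1+t\tau_i+(\beta_1+\beta_0)^\top u_i\}\,e^{-(\beta_1+\beta_0)^\top u_i}\le e^{Nt\tau}.$$
Thus $e^{\mathcal L}$ has mean at most one under $H_{0\mathrm N}$. The proof turns this observation into a tail bound with the exact constant, accounting for the maximization and the fixed arm sizes.

### 3.2. Validity for testing $\tau=0$

The following is our main result.

**Theorem 2.** Assume complete randomization.

(a) Under $H_{0\mathrm F}$, $P(p_R\le\alpha)\le\alpha$ for all $N$ and $\alpha$.

(b) Under $H_{0\mathrm N}$ and Condition 1, $p_R$ is proper down to any level $\alpha_N$ with $\kappa^2\log(1/\alpha_N)\to0$. Under Condition 2, this covers $\log(1/\alpha_N)=o(N^{1-2/k})$.

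(c) If also $s=0$ in (b), then $\sup_{\alpha_N\le\alpha\le1}|P(p_R\le\alpha)/\alpha-1|\to0$.

The theorem holds along every sequence of populations. It is therefore uniform over any class with fixed $J$, a common positive lower bound on $p_1$ and $p_0$, and a common vanishing bound on $\kappa^2\{1+\log(1/\alpha_N)\}$. Part (c) shows that validity is not obtained by making the test conservative throughout.

### 3.3. The range of the robust $t$-statistic

When $s=0$, write $b_i=b_i(1)=b_i(0)$. Let $I$ be uniform on $\{1,\dots,N\}$, and let $Z'$ be an independent Bernoulli$(p_1)$ variable. With "skew" denoting the standardized third central moment, define
$$\rho=\frac{p_0-p_1}{\sqrt{p_1p_0}}\operatorname{skew}(b_I),\qquad \rho_0=\frac{p_0-p_1}{\sqrt{p_1p_0}}\operatorname{skew}\{b_I+(Z'-p_1)\tau_I\}.$$

**Theorem 3.** Assume complete randomization and $H_{0\mathrm N}$.

(a) Under Condition 1, $p_T$ is proper down to any level $\alpha_N$ with $\kappa^2\log^3(1/\alpha_N)\to0$.

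(b) Assume Condition 2 with $k=\infty$, and $s=0$. If $\alpha\to0$ and $\log(1/\alpha)=o(N)$, then
$$\frac{P(p_T\le\alpha)}{\alpha}=\frac{\cosh(\rho\,\omega)}{\cosh(\rho_0\,\omega)}\,e^{o(1+\omega)},\qquad\text{where }\ \omega=\frac{\lambda_\alpha^3}{3\sqrt N}.$$

Lin's regression removes the linear part of the effect heterogeneity from the sampling distribution. Permuting the assignment returns that part to the residuals. Studentization corrects the resulting change in variance, but not the change in skewness.

**Example 1.** Let $N$ be a multiple of six and $p_1=1/3$. Let $x_i=1$ for half of the units and $x_i=-1$ for the others. Within each half, let $b_i=2$ for one third of the units and $b_i=-1$ for the rest. Set $Y_i(0)=b_i$ and $Y_i(1)=b_i+3x_i$, so that $\tau=0$ and $s=0$.

The variables $b_I$ and $b_I+(Z'-p_1)\tau_I$ both have mean $0$ and third moment $2$. Their variances are $2$ and $4$. Hence $\rho=1/2$ and $\rho_0=1/(4\sqrt2)$. By Theorem 3(b), the ratio $P(p_T\le\alpha)/\alpha$

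- has a limit greater than one if $\log(1/\alpha)/N^{1/3}$ has a finite positive limit;
- tends to infinity if $N^{1/3}\ll\log(1/\alpha)\ll N$.

In both regimes, $P(p_R\le\alpha)/\alpha\to1$ by Theorem 2(c).

### 3.4. Power and optimality of the range

**Theorem 4.** Assume Condition 1, complete randomization, and $\kappa^2\log(1/\alpha)\to0$.

(a) If $\alpha\in(0,1)$ is fixed, $h=O(1)$ and $\limsup s<1$, then the tests based on $p_R$ and $p_T$ agree with probability tending to one. Both reject with probability $P\{|\mathcal N(h,1-s^2)|\ge\lambda_\alpha\}+o(1)$.

(b) If $\alpha\to0$, then $P(p_R\le\alpha)$ tends to one when $\liminf|h|/\lambda_\alpha>1$, and to zero when $\limsup|h|/\lambda_\alpha<1$.

(c) If $\alpha\to0$, $s=0$ and $h\lambda_\alpha\to v\in\mathbb R$, then $P(p_R\le\alpha)/\alpha\to\cosh v$.

By part (a), the new test keeps the gain from Lin's adjustment. The limit in part (c) is that of the ideal two-sided test based on one $\mathcal N(h,1)$ observation. Beyond the range of Theorem 2, no valid test has this power.

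**Theorem 5.** Assume complete randomization. Fix $k\in(2,\infty]$, and suppose $\liminf\log(1/\alpha)/N^{1-2/k}>0$. Let $\varphi_N(Z,Y,X)\in[0,1]$ be any tests such that $\limsup E\varphi_N/\alpha\le1$ along every sequence of populations satisfying $H_{0\mathrm N}$ and Condition 2. Then
$$\limsup\ p_0\,E\varphi_N/\alpha\le1$$
along every sequence satisfying Condition 2 and $h\lambda_\alpha=O(1)$.

The function $\cosh v$ is unbounded, and Theorem 5 also applies along subsequences. Hence, for $\alpha\to0$, a test that is valid throughout Condition 2 and has the power in Theorem 4(c) exists **if and only if** $\log(1/\alpha)=o(N^{1-2/k})$. Conservative tests at smaller levels are not excluded, but they must give up that power.

### 3.5. Many outcomes and confidence sets

**Corollary 1.** Assume complete randomization. Consider $M=M_N$ outcomes, each with its own $J$ covariates. Test their weak null hypotheses by the Bonferroni or Holm procedure at a fixed level $\alpha\in(0,1)$.

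(a) If each outcome satisfies Condition 1 and $\max_j\kappa_j^2\log(M+1)\to0$, then the familywise error rate with $p_R$ is at most $\alpha+o(1)$.

(b) If $N$ runs through multiples of six, $p_1=1/3$ and $N^{1/3}\ll\log M\ll N$, then there are uniformly bounded populations covered by (a) for which the familywise error rate with $p_T$ tends to one.

To test $\tau=\tau_0$, apply the FRT to $Y_i-\tau_0Z_i$. This shift leaves $\kappa$ unchanged. Inverting $p_R$ therefore gives a confidence set with noncoverage probability at most $\{1+o(1)\}\alpha$ over the range of Theorem 2.

## 4. Extensions to other designs

### 4.1. Cluster randomization

A cluster-randomized experiment is a completely randomized experiment on scaled cluster totals, with the same average effect (Zhao and Ding, 2021, Section 4.1). The results above apply with $N$ equal to the number of clusters, provided the conditions hold for those totals.

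### 4.2. Rerandomization

Let $d_i\in\mathbb R^K$ be centered design covariates with nonsingular covariance matrix. Rerandomization with the Mahalanobis distance (ReM) conditions complete randomization on the event
$$\mathcal A=\{\hat\tau_d^\top\operatorname{cov}(\hat\tau_d)^{-1}\hat\tau_d<a\},$$
where $\hat\tau_d$ is the difference in means of the $d_i$ (Morgan and Rubin, 2012). Zhao and Ding (2021) considered both an analyst who knows the design and one who does not. Both guarantees extend to small levels.

**Theorem 6.** Assume ReM with fixed $K$ and fixed $a>0$. Enlarge $\kappa^2$, if necessary, so that it also bounds the leverages of the $d_i$. Assume Condition 1 and $\kappa^2\log(1/\alpha_N)\to0$.

(a) If $d_i$ is a linear function of $x_i$ and the FRT draws its assignments from ReM, then all conclusions of Theorem 2 hold.

(b) For arbitrary $d_i$, the unrestricted $p_R$ of Section 2 is proper down to level $\alpha_N$ under $H_{0\mathrm N}$.

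In part (b), finite-sample exactness is not claimed.

## 5. Discussion

At fixed levels, the FRTs based on $R$ and $T$ are equivalent to first order. At vanishing levels they separate, and only $R$ is valid over the full range in Theorem 2. This favors $R$ when many weak null hypotheses are tested. Resolving a $p$-value of size $\alpha$ by plain Monte Carlo requires on the order of $1/\alpha$ permutations. When that is infeasible, Theorem 1(a) justifies the $\chi^2_1$ reference distribution over the same range, at the cost of exactness under $H_{0\mathrm F}$.

The results have several limits. They are asymptotic and give no numerical bound at a given $N$. The number of covariates is fixed, and stratified designs are not covered. With equal arms, $\rho=\rho_0=0$, and Theorem 3 does not determine the exact range of the robust $t$-statistic.

## References

Anderson, T. W. (1955). The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.* 6, 170–176.

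Bahadur, R. R. and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.* 27, 1115–1122.

Chan, K. C. G., Yam, S. C. P. and Zhang, Z. (2016). Globally efficient non-parametric inference of average treatment effects by empirical balancing calibration weighting. *J. R. Stat. Soc. B* 78, 673–700.

Chang, J., Shao, Q.-M. and Zhou, W.-X. (2016). Cramér-type moderate deviations for Studentized two-sample $U$-statistics with applications. *Ann. Statist.* 44, 1931–1956.

Chen, X., Kiesel, J. W. and Woody, J. R. (2026). Studentized inference in randomized experiments when a few units dominate the outcome variation. arXiv:2611.03561.

Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust permutation tests. *Ann. Statist.* 41, 484–507.

Cohen, P. L. and Fogarty, C. B. (2022). Gaussian prepivoting for finite population causal inference. *J. R. Stat. Soc. B* 84, 295–320.

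Erdős, P. and Rényi, A. (1959). On the central limit theorem for samples from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 4, 49–61.

Fisher, R. A. (1935). *The Design of Experiments*. Oliver and Boyd.

Freidling, T. (2026). Randomization inference with concentration inequalities. arXiv:2609.18586.

Hájek, J. (1960). Limiting distributions in simple random sampling from a finite population. *Publ. Math. Inst. Hungar. Acad. Sci.* 5, 361–374.

Hu, Z., Robinson, J. and Wang, Q. (2007). Cramér-type large deviations for samples from a finite population. *Ann. Statist.* 35, 673–696.

Janssen, A. (1997). Studentized permutation tests for non-i.i.d. hypotheses and the generalized Behrens–Fisher problem. *Statist. Probab. Lett.* 36, 9–21.

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica* 69, 1661–1672.

Kolassa, J. and Robinson, J. (2011). Saddlepoint approximations for likelihood ratio like statistics with applications to permutation tests. *Ann. Statist.* 39, 3357–3368.

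Lin, W. (2013). Agnostic notes on regression adjustments to experimental data: Reexamining Freedman's critique. *Ann. Appl. Stat.* 7, 295–318.

Liu, W. and Shao, Q.-M. (2014). Phase transition and regularized bootstrap in large-scale $t$-tests with false discovery rate control. *Ann. Statist.* 42, 2003–2025.

Lou, Z., Shao, J., Qian, Y., Wang, T., Yi, Y., Du, Y. and Ye, T. (2026). Shape-preserving covariate adjustment via empirical likelihood in randomized experiment. arXiv:2608.19423.

Morgan, K. L. and Rubin, D. B. (2012). Rerandomization to improve covariate balance in experiments. *Ann. Statist.* 40, 1263–1282.

Owen, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* 75, 237–249.

Royen, T. (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.* 48, 139–145.

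Shao, Q.-M. (1999). A Cramér type large deviation result for Student's $t$-statistic. *J. Theoret. Probab.* 12, 385–398.

Sudijono, T., Dobriban, E. and Tchetgen Tchetgen, E. (2026). On the validity of Fisher randomization tests under the weak null. arXiv:2611.24821.

Vaaler, J. D. (1985). Some extremal functions in Fourier analysis. *Bull. Amer. Math. Soc.* 12, 183–216.

Wang, R. and Chan, K. C. G. (2026). Randomization inference with general prediction models. arXiv:2612.20424.

Waudby-Smith, I. and Ramdas, A. (2024). Estimating means of bounded random variables by betting. *J. R. Stat. Soc. B* 86, 1–27.

Wu, C. and Yan, Y. (2012). Empirical likelihood inference for two-sample problems. *Stat. Interface* 5, 345–354.

Wu, J. and Ding, P. (2021). Randomization tests for weak null hypotheses in randomized experiments. *J. Amer. Statist. Assoc.* 116, 1898–1913.

Zhao, A. and Ding, P. (2021). Covariate-adjusted Fisher randomization tests for the average treatment effect. *J. Econometrics* 225, 278–294. arXiv:2010.14555.

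---

# Supplementary Material

Section S1 gives the algebra, and Section S2 gives two probability lemmas. Section S3 proves the results under complete randomization, and Section S4 treats ReM.

The positive constants $c,C$, and those implicit in $O(\cdot)$, depend only on the dimensions and bounds in the assumed conditions. Statements are for large $N$. Since every claim concerns a limit or an upper limit, we pass to subsequences freely.

## S1. Notation and algebraic facts

Both statistics are invariant under nonsingular linear maps of the covariates, so assume $N^{-1}\sum_iu_iu_i^\top=I$. For a function $w_i(z)$ of the treatment level, write $w_i=w_i(Z_i)$ and $\bar w_i=p_1w_i(1)+p_0w_i(0)$. Define vectors in $\mathbb R^{2J+3}$ by
$$f_i(1)=\frac1{\sqrt N}\Big(\frac{b_i(1)}{p_1\sigma},\ \frac{u_i}{\sqrt{p_1}},\ 0\Big),\qquad f_i(0)=\frac1{\sqrt N}\Big(-\frac{b_i(0)}{p_0\sigma},\ 0,\ \frac{u_i}{\sqrt{p_0}}\Big).$$
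Split $f_i=(\psi_i,g_i)$ into its first coordinate and the rest. Subscripts $1$ and $2$ on $\theta$, $S$, $G$ and $H$ below denote the same split.

Put $\mu_i=\bar\psi_i=\{b_i(1)-b_i(0)\}/(\sigma\sqrt N)$. The normal equations $\sum_ib_i(z)u_i=0$ give
$$\sum_i\overline{(ff^\top)}_i=I,\qquad\sum_i\psi_i(z)=\sum_i\mu_i=0,\qquad\sum_i\mu_i^2=s^2,\qquad\sum_i\mu_i\bar g_i=0.\tag{S1}$$
Also, $\max_{i,z}\|f_i(z)\|\le C\kappa$, $\sum_{i,z}\|f_i(z)\|^2\le C$, and $\kappa\ge N^{-1/2}$. Define
$$L(\theta)=\sum_i\{\log(1+\theta^\top f_i)-\theta^\top\bar f_i\},\qquad S=\nabla L(0)=\sum_i(f_i-\bar f_i),\qquad H=\sum_if_if_i^\top .$$
The substitution $\theta=\sqrt N\,\big(t\sigma,\ (\beta_1+t\gamma_1)/\sqrt{p_1},\ (\beta_0-t\gamma_0)/\sqrt{p_0}\big)$ turns $\mathcal L$ into $L(\theta)+h\theta_1$. Therefore
$$R=R(h):=2\Big[\sup_\theta\{L(\theta)+h\theta_1\}-\sup_{\theta:\theta_1=0}L(\theta)\Big].\tag{S2}$$

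Given $\lambda$ as in Theorem 1, let $\delta=\kappa\lambda$. We may assume that $\lambda$ has a limit in $(0,\infty]$. Choose $y=y_N$ with $y/\lambda\to\infty$ so slowly that $\kappa y^2=o(\lambda)$ and, if $\lambda\to\infty$, $y=O(\lambda^2)$. With $\eta=\kappa y$, we have
$$\delta\le\eta\to0,\qquad\eta y=o(\lambda).$$
The same $y$ serves for every threshold asymptotically equivalent to $\lambda$. Let
$$\mathcal G=\{\|S\|\le y,\ \|H-I\|\le\eta\}.$$

**Lemma S1.** The following hold on $\mathcal G$.

(a) $L$ has a unique maximizer $\hat\theta$, and $\|\hat\theta\|\le5y$. The signed root $r=\operatorname{sign}(\hat\theta_1)R(0)^{1/2}$ satisfies $r=S_1+O(\eta\|S\|)$ and $\hat\theta_1=\{1+O(\eta)\}r$.

(b) For $|t|\le y$, $\ r^2=2L(t,0)+\{1+O(\eta)\}\|\nabla L(t,0)\|^2-\{1+O(\eta)\}\|S_2\|^2$.

(c) For $|h|\le y$, $\ R(h)=(r+h)^2+O(\eta)(|rh|+h^2)$.

(d) The robust $t$-statistic satisfies
$$T=\{1+O(\kappa\|S_2\|)\}\,\frac{h+S_1-H_{12}H_{22}^{-1}S_2}{(H_{11}-H_{12}H_{22}^{-1}H_{21})^{1/2}} .$$

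(e) Consider the pseudo population in which both potential outcomes of unit $i$ equal the observed $Y_i$. Its values of $\sigma$ and $\kappa$ satisfy $\sigma^*>0$ and $\kappa^*\le C\kappa$.

*Proof.* On the ball $\|\theta\|\le10y$, we have $|\theta^\top f_i|\le C\eta$. Hence
$$-\nabla^2L(\theta)=\sum_i\frac{f_if_i^\top}{(1+\theta^\top f_i)^2}=I+O(\eta).$$
For $|h|\le y$, the concave function $F(\theta)=L(\theta)+h\theta_1$ vanishes at zero and is negative on the sphere $\|\theta\|=5y$. It thus has a unique maximizer $\theta^F$, which lies inside that sphere. Taylor's formula gives, for $\|\theta\|\le10y$,
$$\theta^F-\theta=\{I+O(\eta)\}\nabla F(\theta),\qquad 2\{F(\theta^F)-F(\theta)\}=\{1+O(\eta)\}\|\nabla F(\theta)\|^2.\tag{S3}$$
The same holds for $L$ restricted to $\{\theta_1=0\}$. So the restricted maximizer $\tilde\theta$ has norm at most $2\|S_2\|$, and $2L(\tilde\theta)=\{1+O(\eta)\}\|S_2\|^2$.

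The gradient $\nabla L(\tilde\theta)$ has first coordinate $S_1+O(\eta\|S_2\|)$, and its other coordinates are zero. Applying (S3) with $F=L$ at $\tilde\theta$ gives (a), and at $(t,0)$ gives (b). Applying it with $F=L+h\theta_1$ at $\hat\theta$ gives $R(h)=r^2+2h\hat\theta_1+\{1+O(\eta)\}h^2$, which yields (c).

For (d), regress $\psi_i$ on $g_i$. In arm $z$, the residuals are $\pm\hat\epsilon_i/(p_z\sigma\sqrt N)$, where $\hat\epsilon_i$ are the residuals of Lin's regression. They sum to zero. Consequently,
$$S_1-H_{12}H_{22}^{-1}S_2=H_{12}H_{22}^{-1}\sum_i\bar g_i=\frac{\sqrt N(\hat\tau_{\mathrm L}-\tau)}\sigma,$$
$$H_{11}-H_{12}H_{22}^{-1}H_{21}=\frac N{\sigma^2}\sum_z\sum_{i:Z_i=z}\frac{\hat\epsilon_i^2}{N_z^2}.$$
Let $\hat u_z$ and $\hat\Sigma_z$ be the averages of $u_i$ and $u_iu_i^\top$ in arm $z$. Then $\tilde{\mathrm{se}}_{\mathrm L}^2$ is the last double sum with additional weights $(u_*^\top\hat\Sigma_z^{-1}u_i)^2$. The matrix $\hat\Sigma_z$ is a diagonal block of $H$. Moreover, $\hat\Sigma_zu_*=\hat u_z$ and $\|\hat u_z-u_*\|\le C\|S_2\|/\sqrt N$. Thus
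$$u_*^\top\hat\Sigma_z^{-1}u_i=1-(\hat u_z-u_*)^\top\hat\Sigma_z^{-1}u_i=1+O(\kappa\|S_2\|),$$
which proves (d).

For (e), let $e_i=Y_i-\hat\gamma^\top u_i$ be the residuals from the OLS fit of $Y_i$ on $u_i$. Take the nonzero vector $\theta=\big(\sigma,\ (\gamma_1-\hat\gamma)/\sqrt{p_1},\ (\hat\gamma-\gamma_0)/\sqrt{p_0}\big)$. Then $|e_i|=p_{Z_i}\sqrt N\,|\theta^\top f_i|$. Hence $\max_ie_i^2\le CN\kappa^2\|\theta\|^2$, whereas $\sum_ie_i^2\ge cN\theta^\top H\theta\ge cN\|\theta\|^2/2$. Since $N\sigma^{*2}=\sum_ie_i^2/(p_1p_0)$ and the leverages are unchanged, (e) follows. ∎

Set $r=0$ outside $\mathcal G$. Note that $r$ depends on the potential outcomes only through the residuals $b_i(z)$.

## S2. Probability measures and two limit lemmas

Let $P_q$ be the law under which the $Z_i$ are independent Bernoulli$(q_i)$ variables, and write $P_p$ when all $q_i=p_1$. Let $B=\sum_iZ_i$ and $D=Np_1p_0$. Complete randomization is $P=P_p(\cdot\mid B=N_1)$, and Stirling's formula gives $\sqrt D\,P_p(B=N_1)\to\phi(0)$. We use the bound
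$$|1-q_i+q_ie^{\mathrm i\vartheta}|\le\exp\{-q_i(1-q_i)(1-\cos\vartheta)\}\le\exp\{-c\,q_i(1-q_i)\vartheta^2\},\qquad|\vartheta|\le\pi+1.\tag{S4}$$
Call $\sum_ia_iZ_i+\text{constant}$ a *standard sum* if $\sum_ia_i^2\le C$ and $\max_i|a_i|\le C\kappa$.

**Lemma S2.** (a) If $1/2\le w_i(z)\le2$ for all $i,z$, then $E\prod_iw_i\le C\prod_i\bar w_i$.

(b) Suppose $p_1p_0\sum_ia_i^2\le v$ for a constant $v>0$, and let $w=w_N>0$ satisfy $w\max_i|a_i|\to0$. Then
$$P\Big\{\sum_ia_i(Z_i-p_1)\ge w\Big\}\le C\exp\big[-\{1-o(1)\}w^2/(2v)\big].$$

*Proof.* With $q_i=p_1w_i(1)/\bar w_i$, the expectation in (a) equals $\prod_i\bar w_i\cdot P_q(B=N_1)/P_p(B=N_1)$. The $q_i$ are bounded away from $0$ and $1$. Fourier inversion and (S4) therefore give $P_q(B=N_1)\le C/\sqrt N$, which proves (a).

For (b), take $w_i(z)=\exp\{(w/v)a_i(z-p_1)\}$. Then $\log\bar w_i\le\{1+o(1)\}(w/v)^2p_1p_0a_i^2/2$ uniformly in $i$. Apply (a) and Markov's inequality. ∎

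The entries of $S$ and of $(H-I)/\kappa$ are standard sums with mean zero under $P$. Hence
$$P(\mathcal G^c)\le Ce^{-cy^2}=o(e^{-\lambda^2}).\tag{S5}$$

**Lemma S3.** Suppose $\max_i|q_i-p_1|\to0$. Let $A$ be a standard sum with $E_qA=0$, $\operatorname{var}_q(A)\to1$ and $\operatorname{cov}_q(A,B)=o(\sqrt N)$. Then, uniformly over intervals $\mathcal I$ of finite length,
$$\frac{P_q(A\in\mathcal I,\ B=N_1)}{P_p(B=N_1)}=\exp\Big\{-\frac{(N_1-E_qB)^2}{2D}\Big\}\int_{\mathcal I}\phi+o(|\mathcal I|)+O(\kappa).$$

*Proof.* Let $\chi(v_1,v_2)$ be the characteristic function of $\big(A,(B-E_qB)/\sqrt D\big)$ under $P_q$. By Lindeberg's theorem, it tends pointwise to $e^{-(v_1^2+v_2^2)/2}$.

Take $\Omega=c/\kappa$ with $c$ small enough that $\Omega\max_i|a_i|\le1$. On the rectangle $|v_1|\le\Omega$, $|v_2|\le\pi\sqrt D$, inequality (S4) gives
$$|\chi(v_1,v_2)|\le\exp\{-c\operatorname{var}_q(v_1A+v_2B/\sqrt D)\}\le e^{-c(v_1^2+v_2^2)/2}.$$
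By dominated convergence, $\chi$ times the indicator of the rectangle converges in $L^1(\mathbb R^2)$ to the same limit.

Selberg's construction (Vaaler, 1985) gives continuous integrable functions $F_-\le1_{\mathcal I}\le F_+$ with $\int|F_\pm-1_{\mathcal I}|=2\pi/\Omega$ and Fourier transforms supported in $[-\Omega,\Omega]$. Let $F=F_\pm$ and $n=(N_1-E_qB)/\sqrt D$. Fourier inversion in both variables gives
$$\sqrt D\,E_q\{F(A)1(B=N_1)\}=\frac1{(2\pi)^2}\iint\hat F(v_1)\,\chi(v_1,v_2)\,e^{-\mathrm iv_2n}\,dv_1dv_2=\phi(n)\int F\phi+o(\|F\|_1),$$
where the double integral is over the rectangle. Now use $\|F\|_1\le|\mathcal I|+C\kappa$ and divide by $\sqrt D\,P_p(B=N_1)$. ∎

## S3. Proofs under complete randomization

### S3.1. Proof of Theorem 1

We show that
$$P(r\ge\lambda)\le\{1+o(1)\}\bar\Phi(\lambda),\quad\text{with equality if }s=0.\tag{S6}$$
Changing the sign of the outcomes gives the same statement for $-r$. Together with (S5), this proves part (a).

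Part (b) then follows from Lemma S1(e). Given $Z$, the law of $R^\pi$ is the sampling law of $R$ in the pseudo population, which has $\tau=0$ and $s=0$. Apply (a) to the pseudo population generated by the least favorable $Z\in\mathcal G$ for each $N$.

**Step 1: bounded $\lambda$.** Here $r=S_1+o_P(1)$. We have $S_1=\sum_ia_i(Z_i-p_1)$ with $a_i=\psi_i(1)-\psi_i(0)$. By (S1), $\sum_ia_i=0$ and $p_1p_0\sum_ia_i^2=1-s^2$. So $S_1$ has variance $N(1-s^2)/(N-1)$.

Assume $s\to s_\infty$. If $s_\infty<1$, then $\max_ia_i^2/\sum_ia_i^2\to0$, and the central limit theorem for simple random sampling (Hájek, 1960) gives $S_1\rightsquigarrow\mathcal N(0,1-s_\infty^2)$. If $s_\infty=1$, then $S_1\to0$ in probability. This proves (S6) for bounded $\lambda$. From now on, $\lambda\to\infty$.

**Step 2: the case $\lambda^2s^2\ge\lambda^{1/2}$.** On $\mathcal G\cap\{r\ge\lambda\}$, we have $L(\hat\theta)\ge\lambda^2/2$ and $\hat\theta_1\ge0.9\lambda$. The gradient of $L$ vanishes at $\hat\theta$, and its Hessian is bounded nearby. So a point $\theta\in\mathbb Z^{2J+3}$ nearest to $\hat\theta$ satisfies
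$$\|\theta\|\le6y,\qquad\theta_1\ge\lambda/2,\qquad L(\theta)\ge\lambda^2/2-C .$$
Fix any $\theta$ with the first two properties. Lemma S2(a), the inequality $\log(1+w)\le w-w^2/3$ for $|w|\le1/2$, and (S1) give
$$Ee^{L(\theta)}\le C\exp\Big\{-\frac13\sum_i(\theta^\top\bar f_i)^2\Big\}\le Ce^{-\theta_1^2s^2/3}\le Ce^{-\lambda^2s^2/12}.$$
By Markov's inequality and a union bound,
$$P(r\ge\lambda)\le Cy^{2J+3}\exp(-\lambda^2/2-\lambda^{1/2}/12)=o\{\bar\Phi(\lambda)\},$$
because $y=O(\lambda^2)$. From now on, $\lambda^2s^2<\lambda^{1/2}$, so that $\varepsilon:=\eta+\lambda s^2\to0$.

**Step 3: change of measure.** For $t\in[\lambda/2,2\lambda]$, let $q_i=p_1\{1+t\psi_i(1)\}/(1+t\mu_i)$. Then
$$q_i-p_1=\frac{t\,p_1p_0\{\psi_i(1)-\psi_i(0)\}}{1+t\mu_i}=O(\delta),\qquad\frac{dP_q}{dP_p}=\frac{e^{L(t,0)}}\Lambda,\tag{S7}$$
where $\Lambda=\prod_i(1+t\mu_i)\le e^{-t^2s^2/3}$. If $s=0$, then $\Lambda=1$ and $E_qB=N_1$.

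Since $(1+w)\log(1+w)=w+w^2/2+O(|w|^3)$, the identities (S1) give $E_qL(t,0)=t^2\{1/2+O(\delta+s^2)\}$. By continuity, we can fix $t=\{1+o(1)\}\lambda$ such that $E_qL(t,0)=\lambda^2/2$. Define
$$W=\frac{L(t,0)-\lambda^2/2}{t},\qquad\nu(\mathcal E)=\frac{t\,P_q(\mathcal E,\ B=N_1)}{P_p(B=N_1)} .$$
For every event $\mathcal E$,
$$P(\mathcal E)=\Lambda\,t^{-1}e^{-\lambda^2/2}\int_{\mathcal E}e^{-tW}\,d\nu.\tag{S8}$$

**Step 4: the rejection region.** Let $G=\nabla L(t,0)=\sum_i\{f_i/(1+t\psi_i)-\bar f_i\}$. Let $V$ be the vector
$$\big(S_2,\ \ \delta^{-1}(S_2-G_2),\ \ \delta^{-1}(G_1-W)\big)$$
minus its $P_q$-mean. Each coordinate of $V$ is a standard sum. This follows from
$$S_2-G_2=t\sum_i\frac{g_i\psi_i}{1+t\psi_i},\qquad\Big|\frac{\psi_i}{1+t\psi_i}-\frac{\log(1+t\psi_i)}t\Big|\le C\delta|\psi_i| .$$

Next we bound the means. We have $E_qG=-t\sum_i\mu_i\bar f_i/(1+t\mu_i)$. By (S1),
$$E_qG_1=O(\lambda s^2),\qquad E_qG_2=t^2\sum_i\frac{\mu_i^2\bar g_i}{1+t\mu_i}=O(\delta\lambda s^2).$$
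Using $\sum_i\overline{(g\psi)}_i=0$ and the Cauchy–Schwarz inequality,
$$E_q(S_2-G_2)=t\sum_i\frac{\overline{(g\psi)}_i}{1+t\mu_i}=-t^2\sum_i\frac{\mu_i\overline{(g\psi)}_i}{1+t\mu_i}=O(\delta\lambda s).$$
Put $\Gamma=1+\lambda^2s^2+\|V\|^2$. These bounds give
$$|G_1-W|\le C\varepsilon\Gamma^{1/2},\qquad\|G_2-S_2\|\le C\varepsilon\Gamma^{1/2},\qquad\|S_2\|\le C\Gamma^{1/2}.$$
The covariate terms in Lemma S1(b) therefore cancel to first order. On $\mathcal G$,
$$r^2-\lambda^2=2tW+W^2+O(\varepsilon)(\Gamma+W^2).\tag{S9}$$

Let $\mathcal G'=\mathcal G\cap\{\|V\|\le y\}$. By (S7), $\sum_i(q_i-p_1)^2\le C\lambda^2$, so the mean of $V$ under $P$ is $O(\lambda)$. Lemma S2(b) then shows that $\mathcal G'$ also satisfies (S5). On $\mathcal G'$, we have $G_1=S_1-t+O(\eta y)$, and hence $W=r-t+o(\lambda)$.

Suppose $r\ge\lambda$ on $\mathcal G'$. Then $W\ge-t/2$. If also $W<0$, then (S9) gives $0\le2tW+2W^2+C\varepsilon\Gamma\le tW+C\varepsilon\Gamma$. Conversely, suppose $tW\ge C\varepsilon\Gamma$. Then (S9) gives $r^2\ge\lambda^2$, and $r=t+W+o(\lambda)>0$. Thus, within $\mathcal G'$,
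$$\{tW\ge C\varepsilon\Gamma\}\ \subset\ \{r\ge\lambda\}\ \subset\ \{tW\ge-C\varepsilon\Gamma\}.\tag{S10}$$

**Step 5: estimates for $\nu$.** The coefficient of $Z_i$ in $W$ is
$$\psi_i(1)-\psi_i(0)+O(\delta)\{|\psi_i(1)|+|\psi_i(0)|\}.$$
By (S1) and $s\to0$, the centered $W$ meets the assumptions of Lemma S3 under any Bernoulli probabilities that are uniformly $p_1+o(1)$. In particular, for intervals of any fixed length,
$$\nu(tW\in\mathcal I)\le\phi(0)|\mathcal I|+o(1),\quad\text{uniformly in the location of }\mathcal I.\tag{S11}$$
If $s=0$, then $\nu(tW\in\mathcal I)\to\phi(0)|\mathcal I|$ for each fixed bounded $\mathcal I$.

We also claim that, for intervals of length one and $1\le j\le y$,
$$\nu(tW\in\mathcal I,\ \|V\|\ge j)\le Ce^{-cj^2}.\tag{S12}$$
Indeed, if $\|V\|\ge j$, then some signed coordinate $V'$ of $V$ is at least $c_1j$, where $c_1$ depends only on the dimension. For $0<v\le y$, tilting $P_q$ by $e^{vV'}$ gives a product law $P_{q'}$ with $q_i'=p_1+O(\eta)$. Hoeffding's lemma gives $E_qe^{vV'}\le e^{Cv^2}$. By Lemma S3 under $P_{q'}$,
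$$\nu(tW\in\mathcal I,\ V'\ge c_1j)\le e^{-vc_1j+Cv^2}\,\frac{t\,P_{q'}(tW\in\mathcal I,\ B=N_1)}{P_p(B=N_1)}\le Ce^{-vc_1j+Cv^2}.$$
The constant is uniform in $v$, because Lemma S3 holds along every sequence $v=v_N\le y$. Taking $v$ to be a small multiple of $j$ proves (S12).

**Step 6: integration.** Fix $\ell>0$ and an integer $j_0\ge1$. Let $\varepsilon'=C\varepsilon(1+\lambda^2s^2)$, with $C$ as in (S10).

On $\{\|V\|<j_0\}$, split the range $tW\ge-\varepsilon'-C\varepsilon j_0^2$ into intervals of length $\ell$ and use (S11). On $\{j\le\|V\|<j+1\}$ with $j_0\le j\le y$, split the range $tW\ge-\varepsilon'-C\varepsilon(j+1)^2$ into unit intervals and use (S12). This yields
$$\int_{\mathcal G'\cap\{r\ge\lambda\}}e^{-tW}d\nu\le e^{\varepsilon'}\Big\{\frac{\phi(0)\ell+o(1)}{1-e^{-\ell}}+C\sum_{j\ge j_0}e^{C\varepsilon(j+1)^2-cj^2}\Big\}.$$
The expression in braces tends to $\phi(0)$ when we let $N\to\infty$, and then $\ell\to0$ and $j_0\to\infty$.

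We also have $\Lambda e^{\varepsilon'}\le\{1+o(1)\}e^{-\lambda^2s^2/4}$ and $\phi(0)t^{-1}e^{-\lambda^2/2}\sim\bar\Phi(\lambda)$. So (S8) gives
$$P(r\ge\lambda)\le\{e^{-\lambda^2s^2/4}+o(1)\}\,\bar\Phi(\lambda).\tag{S13}$$

If $s=0$, then within $\mathcal G'$ the event $\{tW\ge\ell,\ \|V\|<j_0\}$ is eventually contained in $\{r\ge\lambda\}$. By Step 5,
$$\int_{\{tW\ge\ell,\ \|V\|<j_0\}}e^{-tW}d\nu\ge\phi(0)e^{-\ell}-Ce^{-cj_0^2}-o(1).$$
Use (S8) with $\Lambda=1$, subtract the probability of the complement of $\mathcal G'$, and let $\ell\to0$ and $j_0\to\infty$. This gives the matching lower bound in (S6). ∎

### S3.2. Proof of Theorem 2

Under $H_{0\mathrm F}$, the sampling and randomization distributions coincide, which gives (a).

For (b) and (c), it suffices to treat an arbitrary sequence $\alpha\in[\alpha_N,1]$. If $\alpha\to1$, the upper bound is trivial, and the lower bound follows by monotonicity from the case of fixed $\alpha$. So assume $\limsup\alpha<1$.

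For small fixed $\zeta>0$, define $\lambda_\pm$ by $2\bar\Phi(\lambda_\pm)=(1\mp\zeta)\alpha$. Both sequences meet the assumptions of Theorem 1. By its part (b), outside an event of probability $o(\alpha)$,
$$P(R^\pi\ge\lambda_+^2\mid Z)\le\alpha<P(R^\pi\ge\lambda_-^2\mid Z).$$
Outside that event, and for any $\tau$, it follows that
$$\{R\ge\lambda_+^2\}\ \subset\ \{p_R\le\alpha\}\ \subset\ \{R\ge\lambda_-^2\}.\tag{S14}$$
Apply Theorem 1(a) and let $\zeta\to0$. ∎

### S3.3. Proof of Theorem 3

(a) If $\kappa\lambda^3\to0$, choose $y$ so that also $\kappa y^3\to0$. Under $H_{0\mathrm N}$, Lemma S1(a) and (d) give $T^2-R=O(\kappa y^3)=o(1)$ on $\mathcal G$. Changing $\lambda^2$ by $o(1)$ changes $\bar\Phi(\lambda)$ by a factor $1+o(1)$. Hence Theorem 1(a) holds with $T^2$ in place of $R$. By Lemma S1(e), so does Theorem 1(b), for any $\tau$. The proof of Theorem 2 now applies.

(b) First consider any populations with $\tau=0$, $s=0$ and $\kappa=O(N^{-1/2})$. Let $\lambda\to\infty$ with $\lambda=o(\sqrt N)$, and put $\omega=\lambda^3/(3\sqrt N)$, which is $o(\lambda^2)$. We claim that
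$$P(|T|\ge\lambda)=2\bar\Phi(\lambda)\cosh(\rho\omega)\,e^{o(1+\omega)}.\tag{S15}$$

Let $L_2(\theta)=\theta^\top S-\theta^\top H\theta/2$, with maximizer $\theta^\circ=H^{-1}S$. On $\mathcal G$, we have $\nabla L(\theta^\circ)=O(\kappa\|S\|^2)$. By (S3) and a cubic expansion of the logarithm,
$$\max L=\max L_2+\tfrac13\sum_i(f_i^\top\theta^\circ)^3+O(\kappa^2\|S\|^4).$$
Similarly, the maxima of $L$ and $L_2$ over $\{\theta_1=0\}$ differ by $O(\kappa\|S_2\|^3)$. Twice the difference between the unrestricted and restricted maxima of $L_2$ is the square of the fraction in Lemma S1(d), with $h=0$. Hence
$$r^2=T^2+\tfrac23\sum_i(f_i^\top\theta^\circ)^3+O(\kappa\|S_2\|\|S\|^2+\kappa^2\|S\|^4).\tag{S16}$$

A direct calculation gives $\sum_i\overline{(\psi^3)}_i=\rho/\sqrt N$, and $\rho$ is bounded. Since $\kappa^{-2}\sum_i\psi_i^3$ is a standard sum, Lemma S2(b) gives
$$\sum_i\psi_i^3=\rho/\sqrt N+O(\kappa^2y)=\{\rho+o(1)\}/\sqrt N$$
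outside an event of probability $o(e^{-\lambda^2})$.

Next, $v^\top S$ has $P_p$-variance at most one for every unit vector $v$. For fixed $\zeta>0$, Lemma S2(b) and a finite net of unit vectors give
$$P\{\|S\|>(1+\zeta)\lambda\}\le C_\zeta\, e^{-(1+\zeta)\lambda^2/2}.$$
Let $\zeta\to0$ slowly. We may then restrict attention to the part of $\mathcal G$ on which $\|S\|\le\{1+o(1)\}\lambda$ and the approximation to $\sum_i\psi_i^3$ holds. The discarded probability is $o\{\bar\Phi(\lambda)e^{-C\omega}\}$ for every fixed $C$.

On the retained event, $T$ and $r$ both equal $S_1+o(\lambda)$. If either is at least $\{1-o(1)\}\lambda$, then $S$ and $\theta^\circ$ both equal $(\lambda,0)+o(\lambda)$. In that case, (S16) reads $r^2=T^2+2\rho\omega+o(\omega)$. So $\{T\ge\lambda\}$ lies between two events of the form $\{r\ge(\lambda^2+2\rho\omega+o(\omega))^{1/2}\}$. By (S6),
$$P(T\ge\lambda)=\bar\Phi(\lambda)\,e^{-\rho\omega+o(1+\omega)}.$$
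Changing the sign of the outcomes changes the sign of $\rho$. This proves (S15).

Now assume Condition 2 with $k=\infty$, and take $\lambda=\lambda_\alpha$. Since $\tau_i$ is linear in $u_i$, the observed $Y_i$ differs from $e_i^\circ=b_i+(Z_i-p_1)\tau_i$ by a linear function of $u_i$. By Lemma S2(b), outside an event of probability $o(e^{-\lambda^2})$, the averages of $u_ie_i^\circ$, $(e_i^\circ)^2$ and $(e_i^\circ)^3$ are within $O(y/\sqrt N)=o(1)$ of their expectations. The first expectation is zero. So the residuals of the pseudo population are $e_i^\circ+o(1)$ uniformly in $i$, and its value of $\rho$ is $\rho_0+o(1)$. By Lemma S1(e), formula (S15) applies uniformly to these pseudo populations for $Z\in\mathcal G$.

For fixed $\zeta>0$, now define $\lambda_\pm$ by
$$2\bar\Phi(\lambda_\pm)\cosh(\rho_0\omega)=\alpha\, e^{\mp\zeta(1+\omega)}.$$
Then $\lambda_\pm\sim\lambda_\alpha$. As in (S14), $\{|T|\ge\lambda_+\}\subset\{p_T\le\alpha\}\subset\{|T|\ge\lambda_-\}$ outside an event of probability $o(e^{-\lambda^2})$. Apply (S15) to the true population and let $\zeta\to0$. ∎

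### S3.4. Proofs of Theorems 4 and 5 and Corollary 1

*Proof of Theorem 4.* (a) By Lemma S1, both $\sqrt R$ and $|T|$ equal $|S_1+h|+o_P(1)$. By (S14) and its analog for $T$, both critical values tend to $\lambda_\alpha$ in probability. Step 1 of Section S3.1 shows that $S_1$ is asymptotically $\mathcal N(0,1-s^2)$, with variance bounded away from zero. Both claims follow.

(b) By (S14), the critical value for $\sqrt R$ is $\{1+o_P(1)\}\lambda_\alpha$. Since $r=O_P(1)$, Lemma S1(c) gives $\sqrt{R(h)}=|h|+o_P(\lambda_\alpha)$ when $h=O(\lambda_\alpha)$. This settles that case.

For larger $|h|$, note that $R(h)$ is convex in $h$ by (S2). With probability tending to one, $R(\pm2\lambda_\alpha)>R(0)$. Then $R(h)\ge\min_\pm R(\pm2\lambda_\alpha)$ for all $|h|\ge2\lambda_\alpha$.

(c) On $\mathcal G$, we have $\eta|rh|=O(\eta y/\lambda_\alpha)=o(1)$. So $R=(r+h)^2+o(1)$. With $\lambda_\pm$ as in (S14), the equality in (S6) gives
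$$P(R\ge\lambda_\pm^2)\sim\bar\Phi(\lambda_\pm-h)+\bar\Phi(\lambda_\pm+h)\sim(1\mp\zeta)\,\alpha\cosh v .$$
Use (S14) and let $\zeta\to0$. ∎

*Proof of Theorem 5.* We hide one outlier, in the spirit of Bahadur and Savage (1956). Take populations satisfying Condition 2 and $h=O(1/\lambda_\alpha)$. Since $\sigma$ is bounded,
$$N|\tau|=O(\sqrt N/\lambda_\alpha)=O(N^{1/k}).$$
Because $\sum_j1(Z_j=0)=N_0$, some unit $j$ has $E\{\varphi_N1(Z_j=0)\}\ge p_0E\varphi_N$.

Replace $Y_j(1)$ by $Y_j(1)-N\tau$. The new population satisfies $H_{0\mathrm N}$. Its moments of order $k$ remain bounded, and $\sigma$ changes by $O(\sqrt N|\tau|)=o(1)$. It therefore satisfies Condition 2. The two populations yield the same data whenever $Z_j=0$. So the rejection probability in the new population is at least $p_0E\varphi_N$. By assumption, it is at most $\{1+o(1)\}\alpha$. ∎

*Proof of Corollary 1.* (a) Suppose $M_0\ge1$ of the hypotheses are true. Either procedure makes a false rejection only if one of their $p$-values is at most $\alpha/M_0$. Apply the union bound, and apply Theorem 2(b) to the least favorable outcome for each $N$.

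(b) Let each outcome, with its covariate, be a copy of Example 1 with the units relabeled by an independent uniform permutation. Given $Z$, the $M$ relabeled assignments are independent and uniform. The probability of a Bonferroni rejection, averaged over the relabelings, is therefore
$$1-\{1-P(p_T\le\alpha/M)\}^M .$$
This tends to one, because $M\,P(p_T\le\alpha/M)\to\infty$ in Example 1. For each $N$, some fixed choice of relabelings attains at least this average. Holm's procedure rejects whenever Bonferroni's does. ∎

## S4. Proof of Theorem 6

Standardize so that $N^{-1}\sum_id_id_i^\top=I$, and let $U=D^{-1/2}\sum_i(Z_i-p_1)d_i$. The coordinates of $U$ are standard sums, and $\mathcal A=\{\|U\|^2<aN/(N-1)\}$. We keep $P$ for complete randomization, so ReM is $P(\cdot\mid\mathcal A)$. Since $P(\mathcal A)\to P(\chi_K^2<a)>0$, the bound (S5) also holds under ReM.

It suffices to prove, for $\lambda$ as in Theorem 1, that
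$$P(|r|\ge\lambda,\ \mathcal A)\le\{1+o(1)\}\,2\bar\Phi(\lambda)\,P(\chi^2_K<a),\tag{S17}$$
with equality when $s=0$ and $d_i$ is linear in $x_i$. Indeed, (S17) replaces Theorem 1(a). For the restricted FRT, the equality case and Lemma S1(e) replace Theorem 1(b). For the unrestricted FRT, Theorem 1(b) applies as it stands. The proof of Theorem 2 then gives both parts.

Note that $\operatorname{cov}_p(S_1,U)=0$ when $d_i$ is linear in $x_i$. We consider three cases.

*Case 1: $\lambda$ is bounded.* By the central limit theorem used in Step 1 and the Cramér–Wold device, $(S_1,U)$ has a centered Gaussian limit along a subsequence. For a centered Gaussian vector, the probability of the intersection of two symmetric convex sets is at least the product of their probabilities (Royen, 2014). Applying this to a slab in $S_1$ and a ball in $U$ gives (S17). In the equality case, the limits of $S_1$ and $U$ are independent standard normals.

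*Case 2: $\lambda\to\infty$ and $\lambda s\to\infty$.* Step 2 and (S13) give $P(|r|\ge\lambda)=o\{\bar\Phi(\lambda)\}$, which implies (S17).

*Case 3: $\lambda\to\infty$ and $\lambda s=O(1)$.* By symmetry, it suffices to treat $\{r\ge\lambda\}$. Use the tilt of Step 3, and append $U-E_qU$ to $V$. Steps 4 to 6 remain valid. Put $\Delta_N=t\operatorname{cov}_p(S_1,U)$. By (S1), (S7) and the Cauchy–Schwarz inequality,
$$E_qU=\Delta_N+O(\delta\lambda s),\qquad(E_qB-N_1)/\sqrt D=O(\delta\lambda s),$$
and both error terms vanish.

If $\|\Delta_N\|\to\infty$, then $\mathcal A$ eventually forces $\|V\|\ge j_0$ for every fixed $j_0$. Only the sum over $j\ge j_0$ remains in Step 6. Hence $P(r\ge\lambda,\ \mathcal A)=o\{\bar\Phi(\lambda)\}$.

Otherwise, assume $\Delta_N\to\Delta$. Then $\operatorname{cov}_p(S_1,U)\to0$, so the $P_q$-covariance matrix of $(W,B/\sqrt D,U)$ tends to the identity. For fixed $v\in\mathbb R^K$, expanding the product of moment generating functions gives $E_qe^{v^\top U}\to e^{v^\top\Delta+\|v\|^2/2}$. Tilting by $e^{v^\top U}$ changes $q_i$ by
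$$q_i(1-q_i)\,v^\top d_i/\sqrt D+O(\|d_i\|^2/N).$$
It therefore changes the means of $W$ and $B/\sqrt D$ by $o(1)$. By Lemma S3 under the tilted law, for each fixed bounded interval $\mathcal I$,
$$\int_{\{tW\in\mathcal I\}}e^{v^\top U}d\nu\ \to\ \phi(0)\,|\mathcal I|\,e^{v^\top\Delta+\|v\|^2/2}.$$
The continuity theorem for moment generating functions gives
$$\nu(tW\in\mathcal I,\ \mathcal A)\to\phi(0)\,|\mathcal I|\,P\{\|\mathcal N(\Delta,I)\|^2<a\}.$$

A shift cannot increase the standard Gaussian measure of a centered ball (Anderson, 1955). The last probability is thus at most $P(\chi_K^2<a)$, with equality when $\Delta=0$.

Finally, repeat Step 6 with every event intersected with $\mathcal A$. Here $\varepsilon'\to0$. The last limit handles bounded values of $tW$, while (S11) and (S12) control large values of $tW$ and $\|V\|$. This proves (S17), including its equality case. ∎
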